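# Condensed Forms of the Finite-Dimensional and Predictive Distributions of Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability that $n$ observations from a conditioned normalized random measure with independent increments fall in given sets is known to be a sum over all partitions of $\{1,\dots,n\}$. We replace this sum by an exact recursion along a tree which splits both the sample space and the sample. The intensity may have atoms and need not be homogeneous. Counting a convolution as one operation, the cost is polynomial in $n$, in the size of the tree, and in a number $D$ which counts linearly independent subfamilies of the sets. At each split, no formula which separates the two sides, and holds for all base measures and all subsamples, has fewer terms. The recursion also gives the predictive distributions for mixed exact and censored data. One has $D\le (n+1)^w$, where $w$ is a sum of two ranks. Under the exponential time hypothesis and two conditions on the prior, no algorithm achieves an exponent $o(w)$, even approximately and for intervals. An application to Gaussian mixtures is given.

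AMS (2020) *subject classification.* Primary 62F15; secondary 60G57, 68Q25.

*Keywords and phrases.* Bayesian nonparametric inference, censored data, normalized random measure with independent increments, rank-width.

## 1 Introduction

This paper concerns exchangeable observations directed by a *conditioned normalized random measure with independent increments*. Such a prior is obtained by normalizing a completely random measure (Regazzini, Lijoi and Prünster, 2003) and reweighting the law of its total mass (Pitman, 2003). Sangalli (2006) found the finite-dimensional distributions of the observations for intensities which may have atoms. Her formula has one term for each partition of the sample, hence $\exp\{(1+o(1))n\log n\}$ terms. She condensed it by Bell polynomials when any two of the sets are equal or disjoint, and deduced the predictive distributions for homogeneous intensities.

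Sums of this kind go back to Lo (1984). For diffuse intensities, see James, Lijoi and Prünster (2009). Base measures with atoms were studied further by Canale, Lijoi, Nipoti and Prünster (2017) and by Bassetti and Ladelli (2019), whose formula for general sets is again a sum over all partitions. As to evaluation, Kohonen and Corander (2016) compute partition sums of product form in $2^n n^{O(1)}$ operations. For the Dirichlet prior, Maennel (2020) replaces $2^n$ by $3^k$, where $k$ is the tree-width of the graph joining observations that can share a value. Sontag and Roy (2011) prove hardness results for very small Dirichlet parameters. For censored data and the Dirichlet process, Zhou (2004) gives an explicit formula and Doss (1994) a simulation method.

Here we condense Sangalli's formula for arbitrary sets, under her hypotheses, and determine exactly how many terms are needed to pass information across a given split of the data. The resulting recursion recovers the two exponential bounds just quoted, up to the constant in the exponent, for every conditioned normalized random measure. It also has polynomial size in cases where those bounds are exponential, such as nested sets and doubly censored samples. For general sets its size can be exponential.

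Several tools are borrowed. Dynamic programming along decompositions of small rank is a standard method; see Oum and Seymour (2006), Cunningham and Geelen (2007) and, for permanents, Barvinok (1996) and Anwar (2026). The spaces of polynomials we use are those of Postnikov, Shapiro and Shapiro (1999), Berget (2010) and Holtz and Ron (2011). Bounding the size of a formula by the rank of a matrix follows Nisan (1991).

Section 2 fixes the notation. Section 3 contains the recursion and its minimality, and Section 4 the predictive distributions. Section 5 treats intervals and gives a lower bound for arbitrary algorithms. Section 6 deals with Gaussian mixtures. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $\mu$ be a random measure with independent increments on $\mathbb R$, with intensity $\nu$. Writing $\mu(g)=\int g\,d\mu$, this means that
$$E e^{-\mu(g)}=\exp\Big\{-\int(1-e^{-sg(x)})\,\nu(dx\,ds)\Big\}\qquad(g\ge0).$$
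We assume that $\nu$ is infinite and $\int\min(1,s)\,\nu(dx\,ds)<\infty$, so that $T:=\mu(\mathbb R)$ is positive and finite. Its law is denoted by $f_T$. The intensity is *homogeneous* if, for some finite measure $\alpha$,
$$\nu(dx\,ds)=\alpha(dx)\,\rho(ds).\tag{2.1}$$

Given $h\ge0$ with $Eh(T)=1$, let $\tau$ have the law of $\mu/T$ under $h(T)\,dP$. Given $\tau$, the observations $X_1,X_2,\dots$ are independent with law $\tau$. For bounded measurable functions $g=(g_1,\dots,g_n)$, set
$$Z(g):=E\prod_{i=1}^n\tau(g_i).$$
If $g_i=1_{B_i}$, then $Z(g)=P\{X_1\in B_1,\dots,X_n\in B_n\}$.

Let $\mathcal R$ be the convolution algebra of signed measures $L$ on $[0,\infty)$ whose Laplace transform $\hat L(u)$ converges absolutely for all $u>0$. An *operation in* $\mathcal R$ is a sum, a multiplication by a scalar, or a convolution. Put
$$l_k(f)(ds):=s^k\int_{x\in\mathbb R} f(x)\,\nu(dx\,ds),\qquad \mathcal I_n(L):=\int h(t)\,t^{-n}(f_T*L)(dt).$$
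Lemma 3.1 and Proposition 3.1 of Sangalli (2006), extended from indicators by linearity and bounded convergence, state that
$$Z(g)=\mathcal I_n(L(g)),\qquad L(g):=\sum_{\pi}\ \mathop{*}_{J\in\pi}\ l_{|J|}\Big(\prod_{i\in J}g_i\Big),\tag{2.2}$$
where $\pi$ ranges over the partitions of $[n]:=\{1,\dots,n\}$. Moreover,
$$\widehat{L(g)}(u)=E_u\prod_{i=1}^n\mu(g_i).\tag{2.3}$$
Here $E_u$ is expectation under the probability proportional to $e^{-uT}dP$. Under it, $\mu$ has independent increments, intensity $e^{-us}\nu(dx\,ds)$, and finite moments of all orders.

Our running example is her Poisson–Dirichlet model with three parameters. Let $\alpha$ be a probability, $0\le\gamma<1$, $\beta\ge0$ and $\beta+\gamma>0$. With $[x]_k$ the rising factorial,
$$Z(g)=\sum_\pi V_{n,|\pi|}\prod_{J\in\pi}[1-\gamma]_{|J|-1}\,\alpha\Big(\prod_{i\in J}g_i\Big),\qquad V_{n,k}:=\frac{\prod_{j=1}^{k-1}(\beta+j\gamma)}{[\beta+1]_{n-1}}.\tag{2.4}$$

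## 3 Probability Law of the Observations

Fix $g_1,\dots,g_n$. A *cut* is a pair $(A,I)$, with $A\subset\mathbb R$ measurable and $I\subset[n]$. The two sides of a cut interact through the families
$$(g_i1_A)_{i\notin I}\qquad\text{and}\qquad(g_i1_{A^c})_{i\in I}.$$
Let $\mathcal S$ and $\mathcal C$ be the collections of index sets of the linearly independent subfamilies of the first and of the second family, the empty set included. Let $w(A,I)$ be the sum of the ranks of the two families, and set
$$d(A,I):=|\mathcal S|\,|\mathcal C|\ \le\ \min\{2^n,\ (n+1)^{w(A,I)}\}.\tag{3.1}$$

Let $\mathcal P$ be the span of the maps $y\mapsto\prod_{i\in J}y(g_i)$, $J\subset I^c$, defined on the finite signed measures $y$ on $A$. Let $\mathcal Q$ be the corresponding span for $J\subset I$ and signed measures on $A^c$. The following lemma is known in substance (see Berget, 2010, and Holtz and Ron, 2011). We prove it because the construction is needed.

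**Lemma 3.1.** *The space $\mathcal P$ has a basis $(p_S)_{S\in\mathcal S}$, and there are signed measures $y_S$ on $A$, such that*
$$p=\sum_{S\in\mathcal S}p(y_S)\,p_S\qquad(p\in\mathcal P).$$
*Given the coordinates of the family in a basis of its span, one can find the numbers $y_S(g_i)$, $i\notin I$, and evaluate the $p_S$, in $(n|\mathcal S|)^{O(1)}$ arithmetic operations.*

The corresponding objects for $\mathcal Q$ are denoted by $q_C$ and $z_C$, $C\in\mathcal C$.

A *layout* is a finite rooted binary tree whose nodes $v$ carry cuts $(A_v,I_v)$, subject to three rules. The root carries $(\mathbb R,[n])$. The two children of $v$ partition both $A_v$ and $I_v$. Each leaf has the form $(A,\emptyset)$ or $(\emptyset,\{i\})$. We write $m$ for the number of nodes, and call
$$D:=\max_v d(A_v,I_v),\qquad w:=\max_v w(A_v,I_v)$$
the *size* and the *width* of the layout. When counting operations, we suppose that the restrictions of the $g_i$ to each leaf are given by their coordinates in a basis of their span. Superscripts indicate the node to which an object belongs.

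**Theorem 3.1.** *Given a layout, define $L_v(S,C)\in\mathcal R$, for $S\in\mathcal S^v$ and $C\in\mathcal C^v$, as follows. At a leaf $(\emptyset,\{i\})$, let $L_v(\emptyset,C):=z_C(g_i)\,\delta_0$. At a leaf $(A,\emptyset)$, let*
$$L_v(S,\emptyset):=\sum_{k=0}^n\frac1{k!}\sum_{S'}(G^{*k})_{S,S'}\,p_{S'}(0),\tag{3.2}$$
*where $G^{*k}$ is the $k$-th power of the matrix over $\mathcal R$ with entries*
$$G_{S,S'}(ds):=\int_{x\in A}\big[p_S(y_{S'}+s\delta_x)-p_S(y_{S'})\big]\,\nu(dx\,ds).$$
*At a node $v$ with children $a$ and $b$, let*
$$L_v(S,C):=\sum_{S_1,C_1,S_2,C_2}p^v_S(y^a_{S_1}+y^b_{S_2})\;q^a_{C_1}(y^b_{S_2}+z^v_C)\;q^b_{C_2}(y^a_{S_1}+z^v_C)\;L_a(S_1,C_1)*L_b(S_2,C_2).\tag{3.3}$$
*Then the single entry $L$ at the root equals $L(g)$, so that $Z(g)=\mathcal I_n(L)$ for every $\nu$ and $h$.*

*Starting from the matrices $G$, the recursion takes $O(mnD^3)$ operations in $\mathcal R$. Its scalar coefficients do not depend on $\nu$ or $h$, and can be computed in $(mnD)^{O(1)}$ arithmetic operations.*

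If all the $g_i$ are constant on a leaf $A$, each entry of $G$ is a polynomial in $s$ times $\nu(A\times ds)$.

The node $v$ transmits $d(A_v,I_v)$ quantities to the rest of the tree. The next result shows that this number is exact. Subscripts on $\alpha$ denote restrictions.

**Theorem 3.2.** *Fix a cut $(A,I)$, a number $u>0$ and the measure $\rho$ in (2.1). Suppose that there are real functions $F_r,H_r$, of any kind, such that*
$$E\Big[e^{-uT}\prod_{i\in J}\mu(g_i)\Big]=\sum_{r=1}^R F_r(\alpha_A,\,J\cap I)\,H_r(\alpha_{A^c},\,J\setminus I)\tag{3.4}$$
*for every $J\subset[n]$ and every finite measure $\alpha\ne0$. Then $R\ge d(A,I)$. Conversely, (3.4) can be achieved with $R=d(A,I)$, even for general $\nu$, with the restrictions of $\nu$ in place of those of $\alpha$.*

The left side of (3.4) is the Laplace transform of $f_T*L((g_i)_{i\in J})$. Thus any expression of these measures as a sum of convolutions, with one factor from each side of the cut, needs $d(A,I)$ terms. Since $\rho$ is fixed, this is so even within the gamma family or within a stable family.

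We illustrate Theorem 3.1 with three layouts.

1. *Arbitrary functions.* Start from the leaf $(\mathbb R,\emptyset)$ and attach the observations one at a time. Then $D\le2^n$, and $w$ is at most the rank of $(g_i)$.

2. *Sets of which any two are nested or disjoint.* Merge the pieces of $\mathbb R$ along the tree of inclusions, attaching $i$ once all of $B_i$ has been merged. At a node other than an observation leaf, $B_i\subset A_v$ for $i\in I_v$, and every other $B_i$ contains $A_v$ or misses it. Hence $w\le1$ and $D\le n+1$. This covers the case condensed by Sangalli, and also right censoring.

3. *Sparse interactions.* Join $i$ and $j$ when $g_ig_j\not\equiv0$, and take a tree decomposition of this graph with bags of at most $k+1$ elements. Assign each $i$ to a bag containing it, and each $x$ to a bag containing the clique $\{i:g_i(x)\neq0\}$. Make the tree binary. At each cut, the indices of the nonzero members of the two families lie in a single bag, so $D\le2^{k+1}$.

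For indicators, the smallest width is the rank-width, over the reals, of the incidence matrix between the sets and the cells they generate. When it is bounded, the algorithm of Oum and Seymour (2006) finds a layout of bounded width in time polynomial in the size of this matrix.

In the model (2.4), no convolution or integration is needed. Apply the recursion to the Laplace transforms at $u=1/2$, with
$$\nu(dx\,ds)=\theta\,\alpha(dx)\,s^{-1-\gamma}e^{-s/2}\,ds/\Gamma(1-\gamma).$$
Then $\widehat{l_k(f)}(u)=\theta[1-\gamma]_{k-1}\alpha(f)$, and the output is a polynomial $\sum_{k\le n}c_k\theta^k$. It is found from $n+1$ values of $\theta$, and $Z(g)=\sum_kV_{n,k}c_k$. For indicators, with rational parameters and cell probabilities, all the numbers involved have length polynomial in $m$, $D$ and the length of the input.

## 4 Predictive Distributions

We now allow exact observations as well as censored ones, and we do not assume (2.1). Disintegrate $\nu(dx\,ds)=\alpha(dx)\rho_x(ds)$, with $\alpha$ a probability. Put $l_{k,x}(ds):=s^k\rho_x(ds)$, and define
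$$b_{1,x}:=l_{1,x},\qquad b_{k+1,x}:=l_{k+1,x}+\alpha(\{x\})\sum_{j=0}^{k-1}\binom kj\,l_{j+1,x}*b_{k-j,x}.\tag{4.1}$$

The data consist of the events $X_i\in B_i$, $i\le n$, and of $n'$ further observations. The latter take distinct values $\mathbf x=(x_1,\dots,x_q)$ with multiplicities $n_1,\dots,n_q$.

Given a layout for $g$, split its leaves so that each $(\{x_j\},\emptyset)$ is a leaf. At that leaf, write $p_S(s\delta_{x_j})=\sum_kc_ks^k$ and replace (3.2) by $\sum_kc_k\,b_{n_j+k,x_j}$. Let $L(g\mid\mathbf x)$ be the resulting entry at the root.

**Proposition 4.1.** *Let $g_i=1_{B_i}$. For every $\nu$, $h$ and measurable $B$, almost surely,*
$$P\{X_{n+n'+1}\in B\mid\text{data}\}=\frac{\mathcal I_{n+n'+1}\big(L(g,1_B\mid\mathbf x)\big)}{\mathcal I_{n+n'}\big(L(g\mid\mathbf x)\big)}.\tag{4.2}$$
*If $g$ has a layout with $m$ nodes and size $D$, both measures are obtained from the matrices $G$ and the $l_{k,x_j}$ in $O\big((m+q)(n+1)D^3+q(n+n')^2\big)$ operations in $\mathcal R$.*

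Suppose there is no censoring. Let $b$ be the convolution of the $b_{n_j,x_j}$, and let $b^{(j)}$ be the same convolution with $n_j$ raised by one. Then (4.2) becomes
$$\frac1{\mathcal I_{n'}(b)}\Big[\sum_{j=1}^q1_B(x_j)\,\mathcal I_{n'+1}(b^{(j)})+\int_{B\setminus\{x_1,\dots,x_q\}}\mathcal I_{n'+1}(b*l_{1,x})\,\alpha(dx)\Big].$$
Under (2.1) the last integrand is constant, and one recovers Corollary 4.1 of Sangalli (2006).

## 5 A Special Case: Intervals

Let the $B_i$ be left-open, right-closed intervals, with endpoints among $x_0<\dots<x_K$. The extreme endpoints may be infinite. Start from the complement of $(x_0,x_K]$ and add the cells $\Delta_j:=(x_{j-1},x_j]$ from left to right. Attach an interval ending at $x_K$ when its left endpoint is reached, and any other interval when its right endpoint is reached.

At $x_j$, the second family of the cut is spanned by the indicator of $(x_j,x_K]$. The first is spanned by indicators of sets $(a,x_j]$, where $a$ is the left endpoint of an interval which contains $x_j$ and does not end at $x_K$. Hence
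$$w\le1+\max_x\#\{\text{distinct left endpoints of those }B_i\ni x\text{ which do not end at }x_K\}.\tag{5.1}$$
For half-lines of both kinds, $w\le2$. Current status and doubly censored samples therefore require polynomially many operations, for every $\nu$ and $h$.

Theorem 3.2 concerns formulas of a particular shape. To bound arbitrary algorithms we use the exponential time hypothesis (ETH), which asserts that 3-SAT in $k$ variables cannot be solved in time $2^{o(k)}$. Assume (2.1), with $\alpha$ a probability, and consider two conditions.

**(C1)** The measure $\rho$ has a density which is bounded away from zero on bounded intervals, and $\int_0^1s^\gamma\rho(ds)<\infty$ for some $\gamma\in(0,1)$.

**(C2)** Given integers $K$ and $L_0$, one can compute, in time polynomial in $K+L_0$, an integer $L$ with $L_0\le L\le(K+L_0)^{O(1)}$ and rationals $x_0<\dots<x_K$ such that
$$e^{-L-L/(4K)}\le\alpha(\Delta_j)\le e^{-L}\qquad(j=1,\dots,K).$$

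The gamma, stable and generalized gamma intensities satisfy (C1). Condition (C2) holds if, on some interval, $\alpha$ has a density bounded above and away from zero: take short cells of equal length. It also holds for geometric and Poisson laws with rational parameters: take $K$ consecutive atoms far in the tail.

**Theorem 5.1.** *Fix $\alpha$ and $\rho$ satisfying (C1) and (C2), and fix any $h$. Consider inputs of length $N$ consisting of intervals $B_1,\dots,B_n$ with rational endpoints and a layout of width $w$. Under ETH, there is no computable function $F$ for which a deterministic algorithm finds $P\{X_1\in B_1,\dots,X_n\in B_n\}$ within a factor $2$ in time $F(w)N^{o(w)}$.*

*Likewise, $P\{X_n\in B_n\mid X_i\in B_i,\ i<n\}$ cannot be found within a factor $1+\varepsilon$ in time $F(w)(N/\varepsilon)^{o(w)}$.*

For the model (2.4) with $\beta,\gamma$ rational and $\alpha$ uniform on $(0,1)$, Theorem 3.1 gives the exact value in time $N^{O(w)}$. So the order of the exponent is optimal under ETH.

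## 6 Hierarchical Models

Suppose that one observes $Y_i=X_i+\xi_i$, where the $\xi_i$ are independent standard normal errors. The density of $(Y_1,\dots,Y_n)$ at $(y_1,\dots,y_n)$ is $(2\pi)^{-n/2}Z(g)$, where
$$g_i(x)=e^{-(y_i-x)^2/2}.$$
Predictive densities are ratios of such quantities. These $g_i$ are in general linearly independent, but they are close to families of small width.

**Proposition 6.1.** *Let $0<\varepsilon<1$.*

(i) *In the model (2.4), set*
$$\lambda:=\log\frac{2n(\beta+n)}{\varepsilon(\beta+\gamma)\min_i\alpha(g_i)}.$$
*Given the integrals of monomials over intervals with respect to $\alpha$, one can compute $Z(g)$ with relative error at most $\varepsilon$ in $(n+1)^{O(\lambda)}$ arithmetic operations.*

(ii) *Let $\nu$ be any intensity carried by $[-1,1]\times\mathbb R^+$, let $h$ be arbitrary, and set $\lambda:=\max_i|y_i|+\log(2n/\varepsilon)$. From the measures $l_k(x^je^{-kx^2/2})$, one obtains in $(n+1)^{O(\lambda)}$ operations an $L\in\mathcal R$ such that $|\mathcal I_n(L)-Z(g)|\le\varepsilon Z(g)$.*

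For example, take a fixed model (2.4) with $\alpha$ normal. Every sample with $\max_i|y_i|=O(\sqrt{\log n})$ is then handled deterministically in $n^{O(\log(n/\varepsilon))}$ operations.

## Appendix

**Proof of Lemma 3.1.** The linear forms $v_i(y):=y(g_i)$, $i\notin I$, satisfy the same linear relations as the functions $g_i1_A$. The collection $\mathcal S$ is enumerated by adding one index at a time. A minimal dependent set is an element of $\mathcal S$ plus one index, so there are at most $n|\mathcal S|$ such sets. Each carries one relation $\sum c_iv_i=0$, up to a factor. For some positive integer $t\le n^2|\mathcal S|+1$, the numbers $\lambda_i:=t^i$ satisfy $\sum c_i\lambda_i\ne0$ for all these relations.

For $J\subset I^c$ put
$$f_J:=\prod_{i\in I^c\setminus J}(v_i-\lambda_i).$$
These maps span $\mathcal P$. If $J$ is dependent, one of the above relations is supported in $J$, and $\sum c_i(v_i-\lambda_i)$ is a nonzero constant. Multiplying by $f_J$ expresses $f_J$ through the $f_{J\setminus\{i\}}$. Hence the $f_S$, $S\in\mathcal S$, span $\mathcal P$.

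Let $S\in\mathcal S$ and $j\in I^c\setminus S$. On the affine space $\{v_i=\lambda_i,\ i\in S\}$, the function $v_j-\lambda_j$ is either nonconstant or, by the choice of the $\lambda_i$, a nonzero constant. So there is a point $y_S$ such that $v_i(y_S)=\lambda_i$ exactly when $i\in S$. In affine coordinates, it can be found among $n^2+1$ points of the curve $(t,t^2,\dots)$.

Now $f_S(y_{S'})\ne0$ if and only if $S'\subset S$. The matrix $(f_S(y_{S'}))$ is therefore triangular and invertible. Its inverse turns the $f_S$ into a basis with $p_S(y_{S'})=1_{\{S=S'\}}$. $\square$

**Proof of Theorem 3.1.** Fix $u>0$. Let $\mu_v$ be the restriction of $\mu$ to $A_v$, and let $\Pi_v(y):=\prod_{i\in I_v}y(g_i)$. We show by induction that
$$\widehat{L_v(S,C)}(u)=E_u\big[p^v_S(\mu_v)\,\Pi_v(\mu_v+z^v_C)\big].\tag{A.1}$$
At the root, $p_\emptyset=1$ and $z_\emptyset=0$. There, (A.1), (2.3) and the uniqueness of Laplace transforms give $L=L(g)$.

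At a leaf $(\emptyset,\{i\})$, (A.1) is the definition. At a leaf $(A,\emptyset)$, consider the operator
$$\mathcal Gp(y):=\int_{A\times\mathbb R^+}[p(y+s\delta_x)-p(y)]\,e^{-us}\nu(dx\,ds).$$
It maps $\prod_{i\in J}y(g_i)$ to
$$\sum_{\emptyset\ne J'\subset J}\widehat{l_{|J'|}\big(1_A\textstyle\prod_{i\in J'}g_i\big)}(u)\prod_{i\in J\setminus J'}y(g_i).$$
Hence $\mathcal G$ preserves $\mathcal P$. For such a product $p$, the number $\mathcal G^kp(0)/k!$ is the contribution to (2.3) of the partitions of $J$ with $k$ blocks. By linearity,
$$E_up(\mu_v)=\sum_{k=0}^n\mathcal G^kp(0)/k!\qquad(p\in\mathcal P).$$
Lemma 3.1 gives $\mathcal Gp_S=\sum_{S'}\hat G_{S,S'}(u)p_{S'}$, and (A.1) follows.

Let $v$ have children $a$ and $b$. Take signed measures $y$ on $A_a$ and $y'$ on $A_b$, and write $z:=z^v_C$. For fixed $y$, the map $z'\mapsto\Pi_a(y+z')$ belongs to $\mathcal Q^a$. Therefore
$$\Pi_a(y+y'+z)=\sum_{C_1}\Pi_a(y+z^a_{C_1})\,q^a_{C_1}(y'+z),$$
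and similarly for $b$. Since $\Pi_v=\Pi_a\Pi_b$,
$$p^v_S(y+y')\,\Pi_v(y+y'+z)=\sum_{C_1,C_2}\Pi_a(y+z^a_{C_1})\,\Pi_b(y'+z^b_{C_2})\,\Phi_{C_1,C_2}(y,y'),\tag{A.2}$$
where
$$\Phi_{C_1,C_2}(y,y'):=p^v_S(y+y')\,q^a_{C_1}(y'+z)\,q^b_{C_2}(y+z).$$

As a function of $y$, the first factor of $\Phi$ is a combination of products of distinct $y(g_i)$ with $i\notin I_v$. The second is constant, and the third is a combination of such products with $i\in I_b$. These two index sets are disjoint and their union is $I_a^c$. So $\Phi(\cdot,y')\in\mathcal P^a$, and likewise $\Phi(y,\cdot)\in\mathcal P^b$. Applying Lemma 3.1 twice,
$$\Phi(y,y')=\sum_{S_1,S_2}\Phi(y^a_{S_1},y^b_{S_2})\,p^a_{S_1}(y)\,p^b_{S_2}(y').$$
Insert this in (A.2) and put $y=\mu_a$, $y'=\mu_b$. These random measures are independent under $E_u$, so taking expectations gives (A.1) at $v$.

Each node has at most $D$ entries, and each sum (3.3) has at most $D^2$ terms. Formula (3.2) requires $n$ products of a matrix by a vector. The coefficients are evaluated by Lemma 3.1. $\square$

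**Proof of Theorem 3.2.** Write $\Pi_J(y):=\prod_{i\in J}y(g_i)$, and let $\mu_1,\mu_2$ be the restrictions of $\mu$ to $A,A^c$. Lemma 3.1 gives
$$\Pi_{J\cap I}(\mu)=\sum_C\Pi_{J\cap I}(\mu_1+z_C)\,q_C(\mu_2),\qquad \Pi_{J\setminus I}(\mu)=\sum_Sp_S(\mu_1)\,\Pi_{J\setminus I}(y_S+\mu_2).$$
Multiply these identities by each other and by $e^{-uT}$, and use independence. This gives (3.4) with $|\mathcal S||\mathcal C|$ terms.

For the lower bound, choose finite subsets of $A$ and of $A^c$ on which the $g_i$ satisfy the same linear relations as on $A$ and on $A^c$. Let $\alpha$ range over the measures which put positive masses on these points and no mass elsewhere. The factor $Ee^{-uT}$ is a product of positive functions of $\alpha_A$ and of $\alpha_{A^c}$. Hence $R$ is at least the rank of the matrix $E_u\Pi_J(\mu)$, with rows $(\alpha_A,J\cap I)$ and columns $(\alpha_{A^c},J\setminus I)$.

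Let $\mathcal A$ and $\mathcal B$ be the rings of polynomials in the masses $\mu(\{x\})$ at the chosen points of $A$ and of $A^c$. These masses are independent. By (2.3), $E_u\mu(\{x\})^k$ is a polynomial in $\alpha(\{x\})$ of degree exactly $k$. So no nonzero element of $\mathcal A$ has expectation zero for all $\alpha_A$, and the same holds for $\mathcal B$.

Introduce commuting symbols $\epsilon_i$ with $\epsilon_i^2=0$, and let $\mathcal E_I$ be the algebra generated by those with $i\in I$. Put $a_i:=\mu_1(g_i)\in\mathcal A$ and $b_i:=\mu_2(g_i)\in\mathcal B$. Consider
$$\Theta:=\prod_{i=1}^n\big(1+\epsilon_i(a_i+b_i)\big)\in(\mathcal A\otimes\mathcal E_I)\otimes(\mathcal B\otimes\mathcal E_{I^c}).$$
The entries of our matrix are obtained from $\Theta$ by applying a linear functional to each of the two factors, namely an expectation and the extraction of a coefficient. We have just seen that these functionals separate the points of each factor. So the rank of the matrix equals the rank of the tensor $\Theta$.

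Because $\epsilon_i^2=0$,
$$\Theta=\prod_{i\in I}(1+\epsilon_ia_i)\cdot\prod_{i\notin I}(1+\epsilon_ib_i)\cdot\prod_{i\notin I}(1+\epsilon_ia_i)\cdot\prod_{i\in I}(1+\epsilon_ib_i).$$
The first two products are invertible elements of $\mathcal A\otimes\mathcal E_I$ and of $\mathcal B\otimes\mathcal E_{I^c}$ respectively, so removing them preserves the rank. The third equals
$$\sum_{J\subset I^c}\Big(\prod_{i\in J}a_i\Big)\otimes\prod_{i\in J}\epsilon_i\ \in\ \mathcal A\otimes\mathcal E_{I^c},$$
and has rank $\dim\mathcal P$. The fourth lies in $\mathcal E_I\otimes\mathcal B$ and has rank $\dim\mathcal Q$. The last two products involve different tensor factors, so their ranks multiply. By Lemma 3.1, the rank of $\Theta$ is $d(A,I)$. $\square$

**Proof of Proposition 4.1.** By (2.2) and a monotone class argument, the law of $k$ observations is a sum over partitions of $[k]$. In each term, every block $J$ receives a location $x_J$ from $\alpha$, with joint weight $\mathcal I_k(*_J\,l_{|J|,x_J})$. Also, splitting off the block which contains a given element shows that (4.1) is solved by
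$$b_{k,x}=\sum_\pi\alpha(\{x\})^{|\pi|-1}\mathop{*}_{J\in\pi}l_{|J|,x},$$
the sum being over the partitions of $[k]$.

Restrict the law of $n+n'$ observations to the given pattern of ties among the last $n'$. Let $J_j\subset[n]$ consist of the censored observations located at $x_j$, and let $J_0$ consist of those located in $A_0:=\mathbb R\setminus\{x_1,\dots,x_q\}$. The blocks located at $x_j$ partition a set of $n_j+|J_j|$ indices. One of them contributes $\alpha(dx_j)$, and each of the others contributes $\alpha(\{x_j\})$. Hence the data have density $\mathcal I_{n+n'}(L')$ with respect to $\alpha(dx_1)\cdots\alpha(dx_q)$, where
$$L':=\sum_{J_0,\dots,J_q}L\big((g_i1_{A_0})_{i\in J_0}\big)*\mathop{*}_{j=1}^q\Big[\prod_{i\in J_j}g_i(x_j)\Big]b_{n_j+|J_j|,x_j}.$$

The induction in the proof of Theorem 3.1 uses only polynomial identities and the factorization of $E_u$ into one linear functional for each leaf. It remains valid when the functional at $\{x_j\}$ is replaced by $s^k\mapsto\hat b_{n_j+k,x_j}(u)$. Expanding $\prod_i[\mu(g_i1_{A_0})+\sum_jg_i(x_j)\mu(\{x_j\})]$ then shows that $L(g\mid\mathbf x)=L'$. Applying this also to $(g,1_B)$ proves (4.2).

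Splitting a leaf does not increase $D$, since a family which is independent on a subset is independent on the whole set. Attaching one more observation at the root at most doubles $D$. The recursions (4.1) take $O(q(n+n')^2)$ operations. $\square$

**Proof of Theorem 5.1.** Under ETH, the existence of a clique of size $r$ in a graph with $k$ vertices cannot be decided in time $F(r)k^{o(r)}$ (Chen, Huang, Kanj and Xia, 2006). We reduce this problem, in polynomial time, to instances with $w\le r+5$. This proves the first assertion. The second follows by multiplying $n$ predictive probabilities, each computed with $\varepsilon=1/(2n)$.

*Step 1: a system of differences.* Label the vertices by $s_i:=2ki^2+i$. A nonzero difference $s_i-s_j$ determines $i-j$ and $i^2-j^2$, hence $(i,j)$. Let $2^d$ be the least power of $2$ exceeding $2s_k$.

Join two variables $y,y'$ by a chain of new variables, with successive differences in $\{0,1\},\{0,2\},\dots,\{0,2^{d-1}\}$. This expresses that $y'-y\in\{0,\dots,2^d-1\}$. With one more difference, in $\{c-2^d,c+1\}$, the chain expresses that $y'-y$ is an integer within $2^d$ of $c$ and different from $c$.

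Take main variables $y_0,\dots,y_r$. Use such chains to force each $y_i-y_0$, $i\geq1$, to be a label. For $1\le i<j$, use them to forbid $y_i-y_j$ to be zero or the difference of the labels of two nonadjacent vertices. Listing the constraints chain by chain, we obtain a connected system
$$y_{v_e}-y_{u_e}\in\{a_e,b_e\}\qquad(e=1,\dots,m),\tag{A.3}$$
with integers $a_e<b_e$. It is solvable if and only if the clique exists. In this proof $m$ denotes the number of constraints. Both $m$ and the $|a_e|,|b_e|$ are polynomially bounded in $k$.

*Step 2: the intervals.* Put
$$H:=m\big(2+\max_e\max(|a_e|,|b_e|)\big),\quad W:=10mH,\quad Q:=32000W^9,\quad K:=3m+1,\quad\kappa:=2m+1.$$
Apply (C2) with $L_0=Q^{c}$, where $c$ is a large integer depending only on the prior, and set $M:=400LQW^6$.

To the points $x_{3e-2},x_{3e-1},x_{3e}$ assign the variables $u_e,v_e,u_e$ and the offsets
$$4He,\qquad4He-a_e,\qquad4He+b_e-a_e.$$
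Write $v(j)$ and $o_j$ for the variable and the offset of $x_j$. The offsets of any one variable increase with $j$, and $0<o_j\le W-H$. If $z_j=o_j+y_{v(j)}$, then
$$z_{3e-1}-z_{3e-2}=y_{v_e}-y_{u_e}-a_e,\qquad z_{3e}-z_{3e-1}=b_e-(y_{v_e}-y_{u_e}),\tag{A.4}$$
and $z_{3e+1}-z_{3e}>H$ whenever the variables differ by at most $H$.

The points $x_{j_1}<\dots<x_{j_t}$ of a variable $v$ cut $(x_0,x_K]$ into $t+1$ intervals. Call all but the first and the last *inner*. Give these intervals, as targets $q$, the successive differences of
$$0,\quad\tfrac12+o_{j_1}/Q,\quad\dots,\quad\tfrac12+o_{j_t}/Q,\quad1.$$
Include each of them $Mq$ times among the $B_i$. Then $n\le MW$, which is polynomial in $k$.

A point lies in inner intervals of at most $r+1$ main variables and two chain variables. Allowing for the left endpoint $x_0$, (5.1) gives $w\le r+5$.

The required probability is $Z=E\Lambda(\tau)$, where
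$$\Lambda(\tau):=\prod_i\tau(B_i)=\Lambda_*\exp\Big\{-M\sum_v\mathrm{KL}_v\Big\}.$$
Here $\Lambda_*:=\prod q^{Mq}$ is an explicit rational number, and $\mathrm{KL}_v:=\sum q\log(q/\tau(B))$, the sum being over the intervals $B$ of $v$. Since these have total $\tau$-mass at most one,
$$\mathrm{KL}_v\ge\sum\big(\sqrt q-\sqrt{\tau(B)}\big)^2.$$

*Step 3: the system is unsolvable.* Put $\delta:=1/(7W^2)$ and $\eta:=W\delta$. Let $\Omega$ be the event that $|\tau(B)-q|\le\delta/Q$ for all inner intervals and that $\tau(\Delta_1),\tau(\Delta_K)\ge1/16$. Inner targets are at most $W/Q$, while $\Delta_1$ and $\Delta_K$ have targets at least $1/4$. So outside $\Omega$ some $\mathrm{KL}_v$ is at least $\delta^2/(8QW)$, and
$$\Lambda\le\Lambda_*e^{-LW}\le\Lambda_*e^{-L(\kappa+1)}.$$

On $\Omega$, put $z_j:=Q\tau((x_0,x_j])$, and define $y_v:=z_j-o_j$ at the first point of $v$. Then $|z_j-o_j-y_{v(j)}|\le\eta$ for $1\le j\le3m$. Since $z_j$ is nondecreasing, (A.4) gives
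$$a_e-2\eta\le y_{v_e}-y_{u_e}\le b_e+2\eta.$$
By connectedness, the variables differ by at most $H$.

Call a cell *heavy* if $Q\tau(\Delta_j)>\eta$. The two extreme cells are heavy. So are the $m-1$ cells between consecutive constraints, and at least one of the two cells of each constraint. Thus at least $\kappa$ cells are heavy.

Suppose exactly $\kappa$ were heavy. Then each $y_{v_e}-y_{u_e}$ would be within $3\eta$ of some $c_e\in\{a_e,b_e\}$. The signed sum of the $c_e$ around a simple cycle would be an integer of modulus at most $3\eta m<1$, hence zero. The system (A.3) would then be solvable. So at least $\kappa+1$ cells are heavy on $\Omega$.

Under (2.1), formula (2.2) is a convex combination of the products $\prod_{J\in\pi}\alpha(\prod_{i\in J}g_i)$. Hence $E\prod\tau(\Delta_j)\le\prod\alpha(\Delta_j)$ for distinct cells. By Markov's inequality and (C2), if $c$ is large,
$$Z/\Lambda_*\le\big[1+2^K(Q/\eta)^{\kappa+1}\big]e^{-L(\kappa+1)}\le e^{-L\kappa-3L/4}.\tag{A.5}$$

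*Step 4: the system is solvable.* Take a solution with $y_{u_1}=0$. It is integral and bounded by $H$. Let $p_1,\dots,p_K$ be the successive differences of the sequence
$$0,\qquad\tfrac12+(o_j+y_{v(j)})/Q\quad(1\le j\le3m),\qquad1.$$
Exactly $\kappa$ of them are positive, and these are at least $1/Q$; the others vanish. The masses $p_j$ match all inner targets. The two extreme intervals of each variable get mass at least $1/4$, within $W/Q$ of their targets. Bounding the divergence by the chi-square distance gives $\mathrm{KL}_v\le8W^2/Q^2$ at these masses.

Let $\Omega'$ be the event that $\tau(\Delta_j)\ge(1-Q^{-2})p_j$ for all $j$. On $\Omega'$,
$$\Lambda\ge\Lambda_*\exp\{-10nW^2/Q^2\}\ge\Lambda_*e^{-L/8}.$$

It remains to bound the probability of $\Omega'$. Since $\rho$ is infinite and absolutely continuous, $T$ has a density (Sato, 1999, Theorem 27.7). So $h$ is bounded away from zero on a set $\Gamma\subset[t_0,2t_0]$ of positive Lebesgue measure, for some $t_0>0$. Put $\theta:=t_0/(4Q^2)$.

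Consider the configurations in which $\mu$ has a jump $s_j$ in each of the $\kappa$ cells with $p_j>0$, its other jumps total $t'\le\theta$, and
$$t:=t'+\sum s_j\in\Gamma,\qquad s_j\ge(1-Q^{-2})p_jt.$$
They lie in $\Omega'$. The $s_j$ exceed $\theta$, so they are uniquely determined by $\mu$. For given $t$ and $t'$, they range over a simplex of side $Q^{-2}t-t'\ge\theta$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) and (C1) yield
$$P(\tau\in\Omega')\ge c_1^{\kappa}\,\frac{\theta^{\kappa-1}}{(\kappa-1)!}\,P\{T\le\theta\}\prod_{p_j>0}\alpha(\Delta_j),$$
where $c_1>0$ depends only on the prior.

By (C1), $Ee^{-uT}\ge\exp(-c_2u^\gamma)$ for $u\ge1$. Take $u$ polynomially large in $Q$, so that $c_2u^\gamma\le u\theta/2$ and $u\theta\ge2$. Then
$$P\{T\le\theta\}\ge e^{-u\theta/2}-e^{-u\theta}\ge e^{-u\theta}.$$
Thus $P(\tau\in\Omega')\ge\exp(-Q^{c_3}-L\kappa-L/4)$, with $c_3$ depending only on the prior. For large $c$ this gives
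$$Z/\Lambda_*\ge e^{-L\kappa-L/2}.\tag{A.6}$$
The bounds (A.5) and (A.6) differ by the factor $e^{L/4}$. An approximation of $Z$ within a factor $2$ therefore decides whether the clique exists. $\square$

**Proof of Proposition 6.1.** (i) For $J\subset[n]$ let $Z_J:=Z((g_i)_{i\in J})$, with $Z_\emptyset=1$. Keeping in (2.4) only the partitions in which $i\notin J$ is a singleton, we get
$$Z_{J\cup\{i\}}\ge\frac{\beta+\gamma}{\beta+n}\,\alpha(g_i)\,Z_J\ge\frac{2n}{\varepsilon}\,e^{-\lambda}Z_J.$$
Consequently, if $\sup_x|\tilde g_i(x)-g_i(x)|\le e^{-\lambda}$ for all $i$, then
$$|Z(\tilde g)-Z(g)|\le\sum_{J\ne[n]}e^{-\lambda(n-|J|)}Z_J\le\Big[\Big(1+\frac{\varepsilon}{2n}\Big)^n-1\Big]Z(g)\le\varepsilon Z(g).$$

Divide $\mathbb R$ into consecutive intervals $A_j$ of length $R:=\lceil\sqrt{2\lambda}\,\rceil$. If $y_i\in A_j$, let $\tilde g_i$ vanish outside $A_{j-1}\cup A_j\cup A_{j+1}$. On that union, let $\tilde g_i$ be the Taylor polynomial of degree $d:=\lceil2e^2R^2\rceil$ of $e^{-z}$, evaluated at $z=(y_i-x)^2/2\le2R^2$. The error is at most $e^{-R^2/2}$ outside the union and $z^{d+1}/(d+1)!\le e^{-d-1}$ inside it. Both are at most $e^{-\lambda}$.

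Start from a leaf containing all the intervals on which every $\tilde g_i$ vanishes. Add the other intervals, at most $3n$ in number, from left to right, and attach $i$ after the interval containing $y_i$. Once $A_j$ has been added, the first family of the cut lives on $A_{j-1}\cup A_j$ and the second on $A_{j+1}$. On each interval the functions are polynomials of degree at most $2d$. Hence $w\le3(2d+1)=O(\lambda)$, and Theorem 3.1 applies in the form given at the end of Section 3.

(ii) Write $g_i(x)=e^{-y_i^2/2}e^{-x^2/2}e^{y_ix}$, and replace the last factor by its Taylor polynomial of degree $d$. On $[-1,1]$ the relative error is at most
$$e^{2|y_i|}\,|y_i|^{d+1}/(d+1)!,$$
which is below $\varepsilon/(2n)$ for some $d=O(\lambda)$. The relative error in $Z$ is then at most $\varepsilon$. The new functions, set to zero outside $[-1,1]$, have rank at most $d+1$. The first layout of Section 3 therefore has $w\le d+1$. $\square$
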